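# Exact thresholds for temperature-uniform logarithmic Sobolev inequalities for the mean-zero periodic KdV and cubic NLS Gibbs measures

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\nu$ be the Gibbs measure of the focussing cubic NLS or of KdV, with coupling $\lambda>0$, on the mean-zero fields on the circle with $\int|u|^2\le N$. Put $m=\lambda N$ for NLS and $m=\lambda^2N$ for KdV. For small $m$, Blower obtained a logarithmic Sobolev inequality for $\nu$ with a constant that depends only on $m$. We prove that such an inequality holds if and only if $m<m_*$. For NLS, $m_*=2/\pi$. For KdV, $m_*=E_4(q_*)=13.33\ldots$, where $q_*$ is the zero in $(0,1)$ of the Eisenstein series $E_2$. For large $N$, and $m\le m_*$ close to $m_*$, the best constant has order $(m_*-m)^2+1/N$, while the spectral gap is bounded below. For each $m>m_*$ both are exponentially small in $N$. We find the exact exponent for KdV, and for NLS when $m\le0.65$. Gaussian concentration persists up to a strictly larger threshold.

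**Classification:** 37L55; 35Q53; 35Q55; 60E15

## 1. Introduction

The periodic Korteweg–de Vries equation and the focussing cubic Schrödinger equation have Hamiltonians

$$H(u)=\tfrac12T(u)-V(u),\qquad T(u)=\int|u'|^2,\qquad V(u)=\tfrac16\int u^3\quad\text{or}\quad\tfrac14\int|u|^4,\tag{1.1}$$

where integrals over the circle are taken against $d\theta/2\pi$. Let $p\in\{3,4\}$ be the degree of $V$. As in [5], the zero Fourier mode is omitted throughout. Thus $L^2$ is the real Hilbert space of mean-zero fields, which are real for KdV and complex for NLS. Its norm is $\|\cdot\|$, the norm of $\mathrm H^1$ is $T^{1/2}$, and $\|\cdot\|_{-1}$ is the dual norm. We write $M(u)=\|u\|^2$ and $\Omega_m=\{M\le m\}$.

Let $b$ be Brownian loop, the centred Gaussian field with Cameron–Martin space $\mathrm H^1$, and let $\mu_\beta$ be the law of $\beta^{-1/2}b$. Following Lebowitz, Rose and Speer [17], the Gibbs measure at inverse temperature $\beta$ is

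$$\nu(du)=Z^{-1}\,\mathbf I_{\Omega_m}(u)\,e^{\beta V(u)}\mu_\beta(du).\tag{1.2}$$

The dilation $u\mapsto\sqrt\beta\,u$ takes $\nu$ to the measure of [5, (3.3) and (5.3)] with $N=\beta m$, where $m=\lambda N$ for NLS and $m=\lambda^2N$ for KdV. (For KdV we use the normalization given by the Hamiltonian in [5, (5.3)]. The quadratic term printed in [5, (5.4)] is twice as large.)

**Definition** Let $\alpha=\alpha(\beta,m)$ and $\gamma=\gamma(\beta,m)$ be the largest constants such that

$$\operatorname{Ent}_\nu(f^2)\le\frac2{\alpha\beta}\int\|\nabla f\|_{-1}^2\,d\nu,\qquad \operatorname{Var}_\nu(f)\le\frac1{\gamma\beta}\int\|\nabla f\|_{-1}^2\,d\nu\tag{1.3}$$

for all cylindrical $f$, meaning bounded $C^1$ functions of finitely many Fourier coefficients with bounded gradient. Here $\operatorname{Ent}_\nu(g)=\int g\log(g/\int g\,d\nu)\,d\nu$. Define $\alpha_0$ and $\gamma_0$ in the same way with the $L^2$ norm of the gradient.

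The factor $\beta$ makes these the constants of the dilated measure. The smallest of the four is $\alpha$ and the largest is $\gamma_0$.

Using convexity of $H$, Blower [5] obtained $\alpha\ge1-14\pi^2m/3$ for NLS and $\alpha\ge1-\pi^2\sqrt m/3$ for KdV. These bounds are independent of the temperature, and they require

$$\lambda N<3/(14\pi^2)=0.021\ldots,\qquad \lambda\sqrt N<3/\pi^2=0.303\ldots$$

respectively. For related inequalities, and for arbitrary mass in closely related ensembles, see [4, 6, 8]. More recently, Li, Li and Tolomeo [19] treated the powers $2\le p\le4$ with a sharp cutoff at any mass. The arguments of [4, 8, 19] end with a bounded perturbation of a convex Hamiltonian, which costs an exponential factor.

We determine exactly when this loss is real. We prove that $\inf_\beta\alpha(\beta,m)>0$ if and only if

$$\lambda N<\frac2\pi=0.636\ldots\quad\text{(NLS)},\qquad \lambda\sqrt N<\sqrt{E_4(q_*)}=3.651\ldots\quad\text{(KdV)}.\tag{1.4}$$

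At the threshold $m=m_*$, the spectral gap is still bounded below, but $\alpha$ has order $1/\beta$ as $\beta\to\infty$. Beyond it, all four constants decay exponentially in $\beta$. This is a low-temperature effect on a fixed circle, and so differs from the large-volume phase transitions of [13, 24].

The obstruction is a cnoidal wave $U$, which is a mountain pass for $H$ and has mass $m_*$. In sections 2 and 3 we show that no nonzero stationary wave of smaller mass has a nonnegative Lagrange multiplier. For NLS the mean-zero constraint adds a complex constant to the stationary equation, and we have to prove that this constant vanishes. Section 4 reduces (1.3) to finite dimensions. Theorem 5.2 treats $m\le m_*$. Theorem 6.1 treats $m>m_*$, and gives the exact exponent for KdV, and for NLS when $m\le0.65$. Section 7 locates the larger threshold for Gaussian concentration.

Several of the methods are known. The Gaussian decomposition in section 4 is that of Bauerschmidt and Bodineau [2]. The principle that uniform logarithmic Sobolev inequalities are governed by a Polyak–Łojasiewicz inequality for the energy appears in [3, 12] for mean-field systems and in [10] in finite dimensions. The combination of a Lyapunov function with the HWI inequality comes from [9, 21], and the role of the depth of a well from [15]. Our contribution is to find the thresholds and barriers for (1.2), and to analyse the transition, which occurs as an orbit of saddle points crosses the boundary of $\Omega_m$.

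## 2. Stationary waves for the periodic KdV equation

In both models, a critical point of $H$ on a sphere of $L^2$ satisfies

$$\nabla H(u)+\omega u=0,\tag{2.1}$$

which says that $-u''+\omega u$ differs by a constant from $u^2/2$, or from $|u|^2u$. Hence

$$T(u)+\omega M(u)=pV(u).\tag{2.2}$$

The *orbit* of $u$ consists of its translates, and for NLS also their multiples by $e^{i\phi}$. Local minimizers are understood in the topology of $\mathrm H^1$. A nonzero local minimizer of $H$ on $\Omega_m$ satisfies (2.1) with $\omega\ge0$. It also has $M(u)=m$, for otherwise $\omega=0$ and $t\mapsto H(tu)$ has a strict maximum at $t=1$.

We shall prove the following properties for each model.

- **(W1)** There is a smooth curve $(\Phi_m)_{m>0}$ of solutions of (2.1) with $M(\Phi_m)=m$, which tends to $0$ in $\mathrm H^1$ as $m\to0$. The multiplier $\omega(m)$ has the sign of $m-m_*$, and $\omega'(m_*)>0$. We write $U=\Phi_{m_*}$ and $h_*=H(U)$.
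- **(W2)** Every nonzero solution of (2.1) with $\omega\ge0$ and $M\le m_*$ lies on the orbit of $U$.
- **(W3)** $U$ maximizes $V/T^{p/2}$ on $\mathrm H^1\setminus\{0\}$.
- **(W4)** The kernel of $L=\nabla^2H(U)$ is the tangent space to the orbit of $U$.
- **(W5)** Let $m>m_*$, with $m\le0.65$ in the case of NLS. Every nonzero local minimizer of $H$ on $\Omega_m$ lies on the orbit of $\Phi_m$.

These have three consequences that we use later. First, $\frac d{dm}H(\Phi_m)=-\omega(m)/2$, so

$$h_*>0,\qquad H(\Phi_m)<h_*\quad(m\ne m_*).\tag{2.3}$$

Secondly, $\dot U=\partial_m\Phi_m|_{m=m_*}$ satisfies

$$L\dot U=-\omega'(m_*)U,\qquad 2\langle U,\dot U\rangle=1.\tag{2.4}$$

Thirdly, (W3) gives

$$V(u)=V(U)\ \Rightarrow\ H(u)\ge h_*,\qquad\text{and}\qquad V(\Phi_m)>V(U)\quad(m>m_*).\tag{2.5}$$

For the last inequality, (2.2) and (W3) show that $T(\Phi_m)<pV(\Phi_m)\le T(U)\big(T(\Phi_m)/T(U)\big)^{p/2}$. Hence $pV(\Phi_m)>T(\Phi_m)>T(U)=pV(U)$.

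For $0<q<1$, let

$$E_2(q)=1-24\sum_{n\ge1}\frac{nq^n}{1-q^n},\qquad E_4(q)=1+240\sum_{n\ge1}\frac{n^3q^n}{1-q^n}.$$

The function $E_2$ decreases from $1$ to $-\infty$, so it has a single zero $q_*=0.037276\ldots$.

**Proposition 2.1** *For KdV, (W1)–(W5) hold with $m_*=E_4(q_*)$. If $m=E_4(q)-E_2(q)^2$, then*

$$H(\Phi_m)=48\sum_{n\ge1}\big(n^4+2E_2(q)n^2\big)\frac{q^n}{(1-q^n)^2};\tag{2.6}$$

*in particular, $h_*=3.228\ldots$.*

**Proof.** Let $u\ne0$ solve (2.1). The substitution $u=\omega-12\wp$ gives $\wp''=6\wp^2-g_2/2$. A nonconstant bounded periodic solution of this equation is a Weierstrass function for a rectangular lattice, evaluated on the horizontal line through the imaginary half period.

For real period $2\pi$ and imaginary period $i\log(1/q)$, the classical expansions give $g_2=E_4/12$ and, on that line,

$$\wp=-\frac{E_2}{12}-2\sum_{n\ge1}\frac{nq^{n/2}}{1-q^n}\cos n\theta.$$

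Since $u$ has mean zero, it is therefore a translate of $j^2U_q(j\theta)$ for some integer $j\ge1$, where

$$U_q(\theta)=24\sum_{n\ge1}\frac{nq^{n/2}}{1-q^n}\cos n\theta,\qquad \omega=-j^2E_2(q).\tag{2.7}$$

Integrating $-U_q''=\frac12(U_q+E_2)^2-\frac12E_4$ and using Parseval's identity, we find

$$M(U_q)=E_4-E_2^2=288\sum_{n\ge1}\frac{n^2q^n}{(1-q^n)^2}.$$

Both $M(U_q)$ and $-E_2(q)$ have positive derivative, so we obtain (W1) on parametrizing the $U_q$ by their mass. If $\omega\ge0$, then $q\ge q_*$ and $M(u)\ge j^4m_*$, which proves (W2). Formula (2.6) follows from $H=T/6-\omega M/3$.

By compactness, $V/T^{3/2}$ has a maximizer, and a positive multiple of it solves (2.1) with $\omega=0$. By (2.2) it has the least $T$ among the nonzero solutions with $\omega=0$. Hence $j=1$, which proves (W3).

For (W4) we use an oscillation argument, as in [16]. Let $\mathcal L=-\partial^2-U$ act on all periodic functions, so that $\mathcal L1=-U$. Differentiating $-\Phi_m''+\omega\Phi_m=\frac12(\Phi_m^2-m)$ in $m$ gives

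$$\mathcal L\big(\omega'(m_*)-\dot U\big)=\tfrac12.$$

If $z\in\ker L$, then $\mathcal Lz$ is a constant, and pairing with $\omega'(m_*)-\dot U$ shows that the constant is zero. The odd part of $z$ is then a multiple of $U'$. The even part $z_e$ lies in $\ker\mathcal L$, so it is orthogonal to $1$ and $U$. Suppose $z_e\ne0$. By Sturm's separation theorem it has exactly one zero $\theta_0$ between the consecutive zeros $0$ and $\pi$ of $U'$. Then $z_e\,(U-U(\theta_0))$ has constant sign, which contradicts the orthogonality.

For (W5), let $u\ne0$ be a local minimizer. The form of $-\partial^2+\omega-u$ is nonnegative on $\{1,u\}^\perp$, so this operator has at most two negative periodic eigenvalues. Its kernel contains $u'$, which has $2j$ zeros in a period. By the oscillation theorem for Hill's equation [20, Chapter 2], there are at least $2j-1$ negative eigenvalues. Hence $j=1$. $\square$

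## 3. Stationary waves for the cubic periodic Schrödinger equation

Let $K=K(k)$ and $E=E(k)$ be the complete elliptic integrals, and put $A=2K/\pi$. By quadrature, the real sign-changing $2\pi$-periodic solutions of $-u''+\omega u=u^3$ are the translates of $jU_k(j\theta)$ with $j\ge1$, where

$$U_k(\theta)=\sqrt2\,kA\operatorname{cn}(A\theta,k),\qquad \omega=j^2A^2(2k^2-1),\qquad M(U_k)=\frac8{\pi^2}K\big(E-(1-k^2)K\big).\tag{3.1}$$

The function $E-(1-k^2)K$ has derivative $kK$, so $M(U_k)$ increases from $0$ to $\infty$ with positive derivative. At $k^2=1/2$, Legendre's relation reads $2EK-K^2=\pi/2$. Hence (W1) holds with $m_*=2/\pi$.

At this modulus $U'^2+U^4/2=A^4/2$ and $K=1.8540\ldots$, so (2.2) gives

$$4h_*=T(U)=\int U^4=A^4/3\in(0.64,\,0.65).\tag{3.2}$$

Call $u$ *antiperiodic* if $u(\theta+\pi)=-u(\theta)$. The waves $U_k$ minimize the energy at fixed mass among antiperiodic fields [14]. We need instead to control all complex critical points of small mass, without assuming any symmetry.

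**Lemma 3.1** *Let $u\ne0$ be an antiperiodic solution of (2.1) with $\omega\ge0$ and $M(u)<8/\pi^2$. Then every antiperiodic solution of $-f''+\omega f=|u|^2f$ is a complex multiple of $u$. Moreover $M(u)\ge2/\pi$, and $u$ lies on the orbit of $\Phi_{M(u)}$.*

**Proof.** By antiperiodicity, the constant in (2.1) is zero. On antiperiodic functions, the positive operator $|u|(-\partial^2+\omega)^{-1}|u|$ has trace

$$M(u)\sum_{n\in\mathbf Z,\ n\text{ odd}}(n^2+\omega)^{-1}\le\pi^2M(u)/4<2.$$

Each nonzero solution $f$ gives an eigenvector $|u|f$ with eigenvalue $1$, so the solutions form a space of dimension one. In particular $\bar u$ is a multiple of $u$, so $u$ is real up to a phase. Then (3.1) applies with $k^2\ge1/2$. It gives $M(u)\ge2j^2/\pi$, and hence $j=1$. $\square$

**Lemma 3.2** *Let $S=\inf T(u)/\|u\|_{L^4}^2$, taken over $\mathrm H^1\setminus\{0\}$.*

*(i) The infimum is attained at $U$, so $S^2=T(U)$.*

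*(ii) Every solution of (2.1) with $\omega\ge0$ and $M(u)\le0.65$ is antiperiodic.*

For real fields, (i) is a case of the generalized Wirtinger inequality of [11]. We include a proof because it shares its first step with (ii).

**Proof.** Let $u$ solve (2.1) with $\omega\ge0$. Write $u=v+w$, where $v$ is antiperiodic and $w$ has period $\pi$. Put $s=\|v\|_{L^4}^2$, $t=\|w\|_{L^4}^2$ and

$$X=\int\big(|v|^2|w|^2+2(\Re\,v\bar w)^2\big),\qquad\text{so that}\qquad 0\le X\le3st.$$

We pair (2.1) with $v$ and with $w$. Antiperiodic terms integrate to zero, so

$$T(v)+\omega M(v)=s^2+X,\qquad T(w)+\omega M(w)=t^2+X,\qquad\int|u|^4=s^2+t^2+2X.\tag{3.3}$$

The definition of $S$, applied to $w(\theta/2)$, gives $T(w)\ge4St$. Therefore

$$w\ne0\quad\Rightarrow\quad\tau:=3s+t\ge4S.\tag{3.4}$$

(i) By compactness there is a minimizer $u$, which we scale so that $T(u)=\int|u|^4=S^2$. It solves (2.1) with $\omega=0$. By (3.3), $\tau\le\sqrt{10}\,(s^2+t^2)^{1/2}\le\sqrt{10}\,S<4S$, so $u$ is antiperiodic. Also $M(u)\le S^2\le T(U)<8/\pi^2$. Lemma 3.1 now places $u$ on the orbit of $U$.

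(ii) Suppose $w\ne0$. Sz.-Nagy's inequality [23] for real $f\in H^1(\mathbf R)$ is

$$\int_{\mathbf R}f^4\,dx\le3^{-1/2}\Big(\int_{\mathbf R}f^2\,dx\Big)^{3/2}\Big(\int_{\mathbf R}f'^2\,dx\Big)^{1/2}.$$

Each of the real and imaginary parts of $v$ and $w$ vanishes at both ends of some interval of length $\pi$. We apply the inequality on that interval, and then combine real and imaginary parts by the inequalities of Minkowski and Hölder. In our normalization, this gives

$$s^4\le\frac{\pi^2}3M(v)^3T(v),\qquad t^4\le\frac{\pi^2}3M(w)^3T(w).$$

By (3.3), $T(v)\le s(s+3t)$ and $T(w)\le t\tau$. With $x=s/\tau\in[0,1/3]$, we obtain

$$M(u)\ge\Big(\frac3{\pi^2}\Big)^{1/3}\Big[\frac s{(s+3t)^{1/3}}+\frac t{\tau^{1/3}}\Big]=\Big(\frac{3\tau^2}{\pi^2}\Big)^{1/3}\big[x(3-8x)^{-1/3}+1-3x\big].\tag{3.5}$$

The tangent at $\zeta=(4/5)^3$ shows that $\zeta^{-1/3}\ge\frac53-\frac{625}{768}\zeta\ge\frac53-\frac56\zeta$ for $\zeta>0$. So the last bracket is at least

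$$1-\tfrac{23}6x+\tfrac{20}3x^2\ge\tfrac{431}{960}.$$

By (3.2), (3.4) and (i), $3\tau^2/\pi^2>48(0.64)/\pi^2>(1.46)^3$. Hence $M(u)>1.46\cdot431/960>0.65$, a contradiction. $\square$

**Proposition 3.3** *For NLS, (W1)–(W5) hold with $m_*=2/\pi$.*

**Proof.** We have seen (W1), and (W3) is Lemma 3.2(i). Since $2/\pi<0.65<8/\pi^2$, Lemmas 3.1 and 3.2(ii) give (W2) and (W5).

For (W4), note that $L$ preserves both the $\pi$-periodic fields and the antiperiodic fields. On the former,

$$\langle Lw,w\rangle\ge T(w)-3S\|w\|_{L^4}^2\ge T(w)/4.$$

On the latter, $L$ acts as $-\partial^2-3U^2$ on real parts and as $-\partial^2-U^2$ on imaginary parts. The first differential equation has the solutions $U'$ and $U+\theta U'$, and only multiples of $U'$ are antiperiodic. By Lemma 3.1, the antiperiodic kernel of the second is spanned by $U$. So $\ker L$ is spanned by $U'$ and $iU$. $\square$

## 4. Reduction to a finite-dimensional measure

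From now on we treat the two models together. Let $m$ lie in a compact interval $\mathcal I\subset(0,\infty)$ that contains $m_*$, and let $0\le\eta\le m/2$. The constants $c,C>0$ in this section may depend on $\mathcal I$, but not on $m$, $\eta$ or $\beta$.

For $M(u)\le\max\mathcal I$, we have

$$|\nabla^2V(u)[z,z]|\le3\|u\|^{p-2}\|z\|_\infty^2\le C_0\|z\|_\infty^2.\tag{4.1}$$

Fix an integer $n>8C_0$ and put $\Lambda=4nC_0+2$. Let $P$ be the projection onto the space $Y$ of fields with frequencies at most $n$, and let $Q=1-P$. By the Cauchy–Schwarz inequality,

$$\|Qz\|_\infty^2\le\tfrac2nT(z),\qquad C_0\|z\|_\infty^2\le2C_0\|Qz\|_\infty^2+(\Lambda-2)\|Pz\|^2.\tag{4.2}$$

A Gaussian vector $X$ with weak variance $\varsigma^2$ satisfies $\mathbf Ee^{a\|X\|^2}<\infty$ for $a<1/(2\varsigma^2)$ [18, Corollary 3.2]. For $Qb$ in the supremum norm, $\varsigma^2\le2/n$, so

$$\mathbf E\exp\big(2C_0\|Qb\|_\infty^2\big)<\infty.\tag{4.3}$$

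Let $\psi(t)=\frac12(t-m+\eta)_+^2$. This term softens the boundary of $\Omega_m$; it vanishes on $\Omega_m$ when $\eta=0$. For $y\in Y$ put

$$J_y(u)=-V(u)+\psi(M(u))+\tfrac\Lambda2\|Pu-y\|^2,\qquad W_y=\tfrac12T+J_y.$$

By (4.1) and (4.2), $W_y-T/4$ is convex on $\Omega_m\cap\mathrm H^1$. Define $F_\beta(y)$ by requiring that

$$\nu_y(du)=\mathbf I_{\Omega_m}(u)\,e^{\beta F_\beta(y)-\beta J_y(u)}\mu_\beta(du)$$

be a probability measure. A subscript $y$ on $\mathbf E$, Ent, Var or Cov refers to $\nu_y$.

Let $\sigma$ be the probability measure on $Y$ that is proportional to $e^{-\beta F_\beta(y)}dy$. Then $\tilde\nu=\int\nu_y\,\sigma(dy)$ is proportional to $e^{-\beta\psi(M)}\nu$. Also, $\sigma$ is the law of $Pu+(\beta\Lambda)^{-1/2}g$, where $u$ has law $\tilde\nu$ and $g$ is an independent standard Gaussian vector in $Y$. Let $\alpha_\sigma$ and $\gamma_\sigma$ be the constants of $\sigma$ for the Euclidean gradient, normalized as in (1.3).

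**Lemma 4.1** *For all $\beta>0$, $y\in Y$ and cylindrical $f$,*

$$\operatorname{Ent}_y(f^2)\le\frac4\beta\mathbf E_y\|\nabla f\|_{-1}^2,\qquad\operatorname{Var}_y(f)\le\frac2\beta\mathbf E_y\|\nabla f\|_{-1}^2.\tag{4.4}$$

**Proof.** A probability density $e^{-G}$ on a convex domain in Euclidean space, with $G(x)-a|x|^2/2$ convex, satisfies $\operatorname{Ent}(f^2)\le(2/a)\int|\nabla f|^2$ [7, Proposition 3.1]. Let $P_k$ be the projection onto frequencies at most $k$. With the norm $T^{1/2}$ and $a=\beta/2$, we get the first inequality when $u$ is replaced by $P_ku$ in the density of $\nu_y$, for all large $k$.

These densities converge almost surely, since $M(P_ku)$ increases to $M(u)$ and $P_ku\to u$ in $L^4$. On $\Omega_m$ we have $|V(u)|\le C_0\|Qu\|_\infty^2+C$. By (4.3) and Jensen's inequality, the densities are therefore bounded in $L^2(\mu_\beta)$, and we may let $k\to\infty$. The second inequality follows by linearization. $\square$

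Herbst's argument now gives

$$\mathbf E_y\exp\big(t(f-\mathbf E_yf)\big)\le e^{t^2/\beta}\qquad\text{when }\|\nabla f\|_{-1}\le1.\tag{4.5}$$

Differentiating $F_\beta$ and using (4.4), we find

$$\nabla F_\beta(y)=\Lambda(y-\mathbf E_yPu),\qquad-2\Lambda^2\le\nabla^2F_\beta=\Lambda-\beta\Lambda^2\operatorname{Cov}_y(Pu)\le\Lambda.\tag{4.6}$$

In particular,

$$\|\nabla F_\beta(y)-\Lambda y\|\le\Lambda\sqrt m,\qquad F_\beta(y)\ge F_\beta(0)+\tfrac\Lambda2\|y\|^2-\Lambda\sqrt m\,\|y\|.\tag{4.7}$$

We also use the Holley–Stroock lemma [1, Chapter 5]: multiplying a measure by $e^G$ and normalizing changes its constants by at most the factor $e^{\sup G-\inf G}$. Comparing $\nu$ with $\nu_0$ for $\eta=0$ gives

$$\alpha\ge\tfrac12e^{-\beta\Lambda m/2}.\tag{4.8}$$

**Lemma 4.2** *(i) $\alpha^{-1}\le e^{\beta\eta^2/2}(2+4\Lambda^2\alpha_\sigma^{-1})$.*

*(ii) If $\eta=0$, then $\alpha_\sigma^{-1}\le\alpha_0^{-1}+\Lambda^{-1}$.*

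*The same inequalities hold for $\gamma$, $\gamma_0$ and $\gamma_\sigma$.*

**Proof.** (i) Let $G(y)=\mathbf E_yf^2$, so that $\nabla G=\beta\Lambda\operatorname{Cov}_y(f^2,Pu)$. For a unit vector $\xi\in Y$, the entropy inequality and (4.5) give

$$t\operatorname{Cov}_y\big(f^2,\langle u,\xi\rangle\big)\le\operatorname{Ent}_y(f^2)+t^2G/\beta.$$

Optimizing in $t$ gives $\|\nabla\sqrt G\|^2\le\beta\Lambda^2\operatorname{Ent}_y(f^2)$. Hence

$$\operatorname{Ent}_{\tilde\nu}(f^2)=\int\operatorname{Ent}_y(f^2)\,d\sigma+\operatorname{Ent}_\sigma(G)\le\Big(1+\frac{2\Lambda^2}{\alpha_\sigma}\Big)\int\operatorname{Ent}_y(f^2)\,d\sigma.$$

Now apply (4.4), and then the Holley–Stroock lemma with $0\le\psi\le\eta^2/2$. The proof for the variance is the same, with $\|\nabla\mathbf E_yf\|^2\le2\beta\Lambda^2\operatorname{Var}_y(f)$.

(ii) Tensorize the inequalities for $u$ and $g$, and apply the result to $f(Pu+(\beta\Lambda)^{-1/2}g)$. $\square$

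Let $u_y$ be the unique minimizer of $W_y$ on $\Omega_m\cap\mathrm H^1$, and let $F(y)=W_y(u_y)$. By uniform convexity, $y\mapsto u_y$ is Lipschitz into $\mathrm H^1$ and $F$ is $C^1$. There is a multiplier $\kappa\ge0$, which vanishes unless $M(u_y)=m$, such that $\nabla W_y(u_y)+\kappa u_y=0$. Thus

$$\nabla F(y)=\Lambda(y-Pu_y)=\nabla H(u_y)+\omega_yu_y,\qquad\omega_y=\kappa+2\big(M(u_y)-m+\eta\big)_+.\tag{4.9}$$

At $y=0$, the quantities $u_y$, $\omega_y$ and $F(y)$ all vanish. Pairing (4.9) with $u_y$ shows that $\omega_y$ is bounded on bounded sets of $y$.

**Lemma 4.3** *Let $\beta\ge1$ and $\|y\|\le\rho$. Then, with $C$ depending also on $\rho$,*

$$-\frac C\beta\le F_\beta(y)-F(y)\le C\Big(\frac1\beta+\frac{\omega_y}{\sqrt\beta}\Big),\qquad\|\nabla F_\beta(y)-\nabla F(y)\|^2\le C\Big(\frac1\beta+\frac{\omega_y}{\sqrt\beta}\Big).\tag{4.10}$$

**Proof.** Substitute $u=u_y+\beta^{-1/2}b$, and let $\mathcal A$ be the event that $u\in\Omega_m$. Define $\mathcal R(b)$ by

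$$J_y(u)=J_y(u_y)+\beta^{-1/2}\langle\nabla J_y(u_y),b\rangle+\beta^{-1}\mathcal R(b).$$

The Cameron–Martin formula and the equation for $u_y$ give

$$e^{-\beta(F_\beta(y)-F(y))}=\mathbf E\,\Psi,\qquad\Psi=\mathbf I_{\mathcal A}\exp\big(\kappa\sqrt\beta\,\langle u_y,b\rangle-\mathcal R(b)\big).$$

On $\mathcal A$ we have $\kappa\langle u_y,b\rangle\le0$, and Taylor's formula with (4.1) and (4.2) gives

$$\|Pb\|^2-C_0\|Qb\|_\infty^2\le\mathcal R(b)\le C\|b\|_\infty^2.$$

So $\mathbf E\,\Psi\le\mathbf E(\Psi e^{\|Pb\|^2})\le C$ by (4.3).

For the opposite bound, consider the event $\|b+u_y\|_\infty\le\sqrt m$. Its probability is at least $e^{-T(u_y)/2}\,\mathbf P(\|b\|_\infty\le\sqrt m)\ge c$. On this event $\|b\|_\infty\le C$, and

$$u=(1-\beta^{-1/2})u_y+\beta^{-1/2}(b+u_y)\in\Omega_m$$

by convexity. Hence $\mathbf E\,\Psi\ge c\,e^{-C\kappa\sqrt\beta}$, which proves the first assertion. The second follows from (4.6), (4.9) and Jensen's inequality, since

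$$\beta\,\mathbf E_y\|Pu-Pu_y\|^2\le\log\frac{\mathbf E(\Psi e^{\|Pb\|^2})}{\mathbf E\,\Psi}\le C(1+\kappa\sqrt\beta).\qquad\square$$

In particular, $F_\beta\to F$ locally uniformly as $\beta\to\infty$. Taking $y=0$ in (4.10) and using (4.6), we also have

$$|F_\beta(y)|\le C(\beta^{-1}+\|y\|^2)\qquad(y\in Y,\ \beta\ge1).\tag{4.11}$$

**Lemma 4.4** *Let $f$ be a bounded $C^1$ function on $Y$ with bounded gradient, and let $a\in\mathbf R$. Put $\mathcal E(f)=\int\|\nabla f\|^2d\sigma$ and $\Theta=\beta\int\|y\|^2d\sigma$. Then*

$$\int\Big(\frac{\beta^2}4\|\nabla F_\beta\|^2-\frac\beta2\Lambda\dim Y\Big)f^2\,d\sigma\le\mathcal E(f),\tag{4.12}$$

$$\operatorname{Ent}_\sigma(f^2)\le\beta^{-1}\mathcal E(f)+C\int\big(1+\Theta+\beta\|y\|^2\big)(f-a)^2\,d\sigma.\tag{4.13}$$

**Proof.** For (4.12), expand $\int\|\nabla f-\frac\beta2f\nabla F_\beta\|^2d\sigma\ge0$, integrate by parts, and use (4.6).

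For (4.13), first let $\int f^2d\sigma=1$, and let $\mathrm W_2$ be the Wasserstein distance from $f^2\sigma$ to $\sigma$. Since $\nabla^2(\beta F_\beta)\ge-2\Lambda^2\beta$, the HWI inequality [22, Theorem 3] gives

$$\operatorname{Ent}_\sigma(f^2)\le2\mathrm W_2\,\mathcal E(f)^{1/2}+\Lambda^2\beta\mathrm W_2^2\le\beta^{-1}\mathcal E(f)+(1+\Lambda^2)\beta\mathrm W_2^2.$$

Also $\beta\mathrm W_2^2\le2\beta\int\|y\|^2f^2d\sigma+2\Theta$. Apply this to a multiple of $f-a$, and use Rothaus's inequality $\operatorname{Ent}(f^2)\le\operatorname{Ent}((f-a)^2)+2\int(f-a)^2$ [1, Lemma 5.1.4]. $\square$

## 5. Logarithmic Sobolev inequalities up to the threshold

We need a quantitative form of (W2).

**Lemma 5.1** *There exists $c>0$ such that, for all $u\in\Omega_{m_*}\cap\mathrm H^2$ and $\omega\ge0$,*

$$\|\nabla H(u)+\omega u\|\ge c\,\|u\|\,\big(\omega+m_*-M(u)\big).\tag{5.1}$$

**Proof.** Write $\xi=\nabla H(u)+\omega u$ and $\varepsilon=\omega+m_*-M(u)$. By (4.1), there exists $m_0\in(0,m_*)$ such that $pV\le T/2$ and $H-T/4$ is convex on $\Omega_{m_0}$. On that ball $\langle\xi,u\rangle\ge(\frac12+\omega)M(u)$, so (5.1) holds there.

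If the lemma fails, there is thus a sequence with $M(u_j)\ge m_0$, $\varepsilon_j>0$ and $\|\xi_j\|=o(\varepsilon_j)$. Pairing with $u_j$ and using $\|u\|_\infty^2\le C\|u\|\|u'\|$, we get

$$T(u_j)+\omega_jm_0\le CT(u_j)^{1/2}+o(1+\omega_j).$$

So $\omega_j$ is bounded, $\xi_j\to0$, and $u_j$ is bounded in $\mathrm H^2$. By (W2), a subsequence converges in $\mathrm H^1$ to a point on the orbit of $U$, and $\varepsilon_j\to0$ along it.

After applying symmetries, we may suppose that $U$ is the point of the orbit nearest to $u_j$ in $L^2$. Then $z_j=u_j-U$ tends to zero in $\mathrm H^1$, and it is orthogonal to $\ker L$ by (W4). Since $L$ has compact resolvent, $\|z_j'\|\le C\|Lz_j\|$. Now

$$Lz_j+\omega_jU=\xi_j+O\big(\|z_j'\|^2+\omega_j\|z_j\|\big).$$

Hence $\|z_j'\|=O(\varepsilon_j)$ and $Lz_j+\omega_jU=o(\varepsilon_j)$. We pair this with $2\dot U$, and use (2.4) together with $m_*-M(u_j)=-2\langle z_j,U\rangle+O(\varepsilon_j^2)$. The result is

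$$\omega'(m_*)\big(m_*-M(u_j)\big)+\omega_j=o(\varepsilon_j).$$

This is impossible, since both terms are nonnegative and $\omega'(m_*)>0$. $\square$

**Theorem 5.2** *For KdV and for NLS, there exist $c,C>0$ with the following properties. Let $0<m\le m_*$ and $\beta>0$, and put $D=(m_*-m)^2+\beta^{-1}$. Then*

*(i) $\alpha\ge c\min(D,1)$ and $\gamma\ge c$;*

*(ii) $\alpha_0\le CD$ whenever $D\le c$.*

**Proof.** (i) For $m\le m_0$, the proof of Lemma 4.1 applies to $H$ itself and gives $\alpha\ge1/2$. So take $\mathcal I=[m_0,m_*]$. By (4.8) we may also suppose that $\beta$ is large.

Put $\delta=m_*-m+\eta$. By (4.9), we have $\omega_y+m_*-M(u_y)\ge\delta$, and $\omega_y=0$ unless $M(u_y)\ge m/2$. Also $\|y\|\le\|u_y\|+\|\nabla F(y)\|/\Lambda$. Lemma 5.1 therefore gives

$$\omega_y\le C\|\nabla F(y)\|,\qquad\|\nabla F(y)\|\ge c\min(\|y\|,\delta).\tag{5.2}$$

For the second inequality, (5.1) yields $\|\nabla F\|\ge c\|u_y\|$ when $M(u_y)\le m_*/2$, and $\|\nabla F\|\ge c\delta$ otherwise. The first inequality lets us absorb the term $\omega_y/\sqrt\beta$ in (4.10), so

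$$\|\nabla F_\beta(y)\|\ge c_1\min(\|y\|,\delta)-C_1\beta^{-1/2}\qquad(\|y\|\le2\sqrt{m_*}),\tag{5.3}$$

with $c_1$ and $C_1$ independent of $\eta$. For larger $y$, (4.7) gives $\|\nabla F_\beta\|\ge\Lambda\|y\|/2$.

Now choose $\eta=R\beta^{-1/2}$, where $R$ is a constant such that $c_1R\ge2C_1$ and $c_1^2R^2\ge16\Lambda\dim Y$. Let $B=\{\|y\|\le\eta\}$. Outside $B$, the weight in (4.12) is at least

$$\beta^2\|\nabla F_\beta\|^2/8\ge c\big(\beta+\beta^2\delta^2\|y\|^2\big).$$

On $B$ it is at least $-C\beta$. Hence

$$\int\big(1+\beta\delta^2\|y\|^2\big)f^2\,d\sigma\le C\beta^{-1}\mathcal E(f)+C\int_Bf^2\,d\sigma.\tag{5.4}$$

Taking $f=1$ shows that $\Theta\le C\delta^{-2}$.

By (4.11), $\beta F_\beta$ is bounded on $B$. Let $a$ be the Lebesgue mean of $f$ over $B$. The Poincaré inequality for a Euclidean ball gives $\int_B(f-a)^2d\sigma\le C\beta^{-1}\mathcal E(f)$. Applying (5.4) to $f-a$, we obtain $\gamma_\sigma\ge c$, and then (4.13) gives $\alpha_\sigma\ge c\delta^2\ge cD$. Since $\beta\eta^2=R^2$, Lemma 4.2(i) completes the proof of (i).

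(ii) Take $\eta=0$, $\delta=m_*-m$ and $y_*=PU$. The functional $W(u)=H(u)+\frac\Lambda2\|Pu-y_*\|^2$ is uniformly convex on $\Omega_{m_*}$, and $\nabla W(U)=0$. Comparing $u_{y_*}$ with $\sqrt{m/m_*}\,U\in\Omega_m$, we find

$$\tfrac14T(u_{y_*}-U)\le F(y_*)-h_*\le C\delta^2.$$

Hence $\|\nabla F(y_*)\|\le C\delta$, and $\omega_{y_*}\le C\delta$ by (5.2).

Let $B_*$ be the ball of radius $\beta^{-1/2}$ about $y_*$. By (4.6) and (4.10), on $B_*$ we have

$$\|\nabla F_\beta\|^2\le CD,\qquad F_\beta\ge h_*-C\beta^{-1/2}.$$

On the ball of the same radius about $0$, (4.11) gives $F_\beta\le C/\beta$. So $\sigma(B_*)\le e^{-\beta h_*/2}$ for large $\beta$.

Fix a nonzero smooth function $\chi$ supported in the unit ball, and let

$$f(y)=\chi\big(\sqrt\beta\,(y-y_*)\big)\,e^{\beta F_\beta(y)/2}.$$

Then $\mathcal E(f)\le C\beta^2D\int f^2d\sigma$. Jensen's inequality gives $\operatorname{Ent}_\sigma(f^2)\ge\frac12\beta h_*\int f^2d\sigma$. Thus $\alpha_\sigma\le CD$, and for small $D$ Lemma 4.2(ii) gives $\alpha_0\le2\alpha_\sigma$. $\square$

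## 6. Exponentially small constants beyond the threshold

For $m>m_*$, define

$$\Delta(m)=h_*-\max\{0,H(\Phi_m)\}.\tag{6.1}$$

This is positive by (2.3). For KdV it is given explicitly by (2.6).

**Theorem 6.1** *Fix $m>m_*$.*

*(i) For KdV and for NLS, $\limsup_{\beta\to\infty}\beta^{-1}\log\gamma_0\le-\Delta(m)$.*

*(ii) For KdV, and for NLS when $m\le0.65$, each of $\alpha,\alpha_0,\gamma,\gamma_0$ equals $\exp(-\beta\Delta(m)+o(\beta))$ as $\beta\to\infty$.*

**Proof.** Take $\eta=0$ throughout, and let $\varepsilon>0$.

(i) The set $O=\{y:V(u_y)<V(U)\}$ is open and contains $0$. On $\partial O$ we have $F(y)\ge H(u_y)\ge h_*$ by (2.5).

Let $y_1=P\Phi_m$. Since $\omega(m)>0$, the wave $\Phi_m$ satisfies the first-order condition for the convex function $W_{y_1}$ on $\Omega_m$. So $u_{y_1}=\Phi_m$ and $F(y_1)=H(\Phi_m)$. By (2.5), $y_1\notin\overline O$.

Let $f(y)=\min\{1,\operatorname{dist}(y,O)/r\}$. For small $r$, this Lipschitz function is $0$ near the origin and $1$ near $y_1$, and its gradient is supported within distance $r$ of $\partial O$. Outside a large ball we use (4.7). Inside it, we use the uniform continuity of $F$ and the uniform convergence $F_\beta\to F$. For small $r$ and large $\beta$, this gives

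$$\int\|\nabla f\|^2e^{-\beta F_\beta}\,dy\le e^{-\beta(h_*-\varepsilon)}.$$

For every real $a$, we have $|f-a|\ge1/2$ either near $0$ or near $y_1$. So for large $\beta$,

$$\inf_a\int(f-a)^2e^{-\beta F_\beta}\,dy\ge e^{-\beta(\max\{0,H(\Phi_m)\}+\varepsilon)}.$$

Hence $\gamma_\sigma\le e^{-\beta(\Delta(m)-2\varepsilon)}$, and (i) follows from Lemma 4.2(ii).

(ii) By (i) and Lemma 4.2(i), it suffices to bound $\alpha_\sigma$ from below.

We first locate the local minimizers of $F$. Note that $F(Pv)\le H(v)$ for $v\in\Omega_m\cap\mathrm H^1$. If $y$ is a local minimizer of $F$, then $y=Pu_y$ by (4.9), so

$$H(v)\ge F(Pv)\ge F(y)=H(u_y)$$

for $v$ near $u_y$. By (W5), $u_y$ is $0$ or lies on the orbit of $\Phi_m$. Since $F\to\infty$ at infinity, one of the points $0$ and $y_1$ is a global minimizer, which we call $y_0$.

We claim that every $y$ can be joined to $y_0$ by a path on which

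$$F<F(y)+\Delta(m)+\varepsilon.\tag{6.2}$$

The component of $\{F<F(y)+\varepsilon\}$ through $y$ is bounded and open, so it contains a local minimizer $y'$ with $F(y')\le F(y)$. If $y'$ lies on the orbit of $y_0$, we continue along that orbit, where $F$ is constant. Otherwise $F(y')=h_*-\Delta(m)$. We then continue along the orbit of $y_1$ and the curve $(P\Phi_s)_{0<s\le m}$, on both of which $F\le h_*$ by (2.3). This proves the claim.

Fix a ball $B_0$ about $y_0$ on which $F<F(y_0)+\varepsilon$, and let $a$ be the Lebesgue mean of $f$ over $B_0$. Given $y$, cover its path by a finite chain of overlapping balls on which (6.2) holds. We take the last ball to be $B_0$, and the first to be a ball $B_y$ about $y$ on which $F>F(y)-\varepsilon$. Let $\mathcal G$ be the union of the chain. Applying the Poincaré inequality on the successive balls gives

$$\int_{B_y}(f-a)^2\,dx\le C_{y,\varepsilon}\int_{\mathcal G}\|\nabla f\|^2\,dx.$$

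We insert the weight $e^{-\beta F_\beta}$, and cover $B=\{\|y\|\le2\sqrt m\}$ by finitely many of the $B_y$. For large $\beta$ this yields

$$\int_B(f-a)^2\,d\sigma\le e^{\beta(\Delta(m)+3\varepsilon)}\mathcal E(f).$$

By (4.7) and (4.12), for large $\beta$ we also have

$$\int(1+\|y\|^2)(f-a)^2\,d\sigma\le C\mathcal E(f)+C\int_B(f-a)^2\,d\sigma.$$

Since $\Theta\le C\beta$, inequality (4.13) now gives $\alpha_\sigma\ge e^{-\beta(\Delta(m)+4\varepsilon)}$ for large $\beta$. $\square$

**Corollary 6.2** *For KdV and for NLS, and for either norm on the gradient, the logarithmic Sobolev constant is bounded below uniformly in $\beta>0$ if and only if $m<m_*$. The spectral gap is bounded below uniformly in $\beta>0$ if and only if $m\le m_*$.*

**Proof.** Combine Theorems 5.2 and 6.1(i). $\square$

**Remarks.** (1) At inverse temperature $\beta$, the Zakharov measure of [5, (4.5)] with mass cutoff $B$ is the product of two Gaussian measures and the NLS measure (1.2) with $m=B$. By tensorization, with the gradient of [5, (4.7)], it satisfies a logarithmic Sobolev inequality uniformly in $\beta$ if and only if $B<2/\pi$.

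(2) For NLS with $m>0.65$, we have not classified the local minimizers. In that range Theorem 6.1(i) proves exponential decay, but we do not claim that $\Delta(m)$ is the exact exponent.

## 7. Concentration without a uniform spectral gap

Logarithmic Sobolev inequalities are often used to prove concentration of Lipschitz functions. For (1.2), uniform concentration holds in a larger range than that route can reach. Let

$$m_1=\sup\{m:H\ge0\text{ on }\Omega_m\cap\mathrm H^1\}<\infty.$$

For $m$ slightly larger than $m_*$, we have $H(\Phi_m)>0$. By (W5), the minimum of $H$ on $\Omega_m$ is then attained at $0$, so $m_1>m_*$. For KdV, (W5) also shows that $m_1$ is the mass at which (2.6) vanishes; numerically $m_1\approx27.3$.

**Proposition 7.1** *For KdV and for NLS, if $m<m_1$, then there exists $C=C(m)$ such that*

$$\int\exp\Big(t\Big(f-\int f\,d\nu\Big)\Big)\,d\nu\le e^{Ct^2/\beta}\qquad(t\in\mathbf R,\ \beta>0)\tag{7.1}$$

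*for all cylindrical $f$ with $\|\nabla f\|_{-1}\le1$. If $m>m_1$, there is no such $C$.*

**Proof.** Take $\eta=0$, and first let $m<m_1$. By (4.8) and Herbst's argument, we may suppose that $\beta\ge1$. Choose $s>1$ with $s^2m<m_1$. For $u\in\Omega_m$, the inequality $H(su)\ge0$ gives $H(u)\ge\frac12(1-s^{2-p})T(u)$. Hence $F(y)\ge c\|y\|^2$.

By (4.7) and (4.10), it follows that $F_\beta(y)\ge c\|y\|^2-C/\beta$ for all $y$. Together with (4.11), this gives

$$\int e^{c'\beta\|y\|^2}\,d\sigma\le C$$

for some $c'>0$. By (4.4), the function $y\mapsto\mathbf E_yf$ is $2\Lambda$-Lipschitz. It is therefore subgaussian under $\sigma$, with variance parameter at most $C/\beta$. Combining this with (4.5) proves (7.1).

Now let $m>m_1$. Then $\min F<0=F(0)$, so the $\sigma$-measure of some fixed ball about $0$ tends to zero as $\beta\to\infty$. Hence

$$\int\|Pu\|^2\,d\nu=\int\|y\|^2\,d\sigma-\frac{\dim Y}{\beta\Lambda}$$

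is bounded below for large $\beta$. By translation invariance, $Pu$ has mean zero under $\nu$. So (7.1), applied to the coordinates of $Pu$, would make this integral $O(1/\beta)$, a contradiction. $\square$

Thus for $m_*<m<m_1$ the Gibbs measure has uniform Gaussian concentration, although its spectral gap is exponentially small.
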